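# Abstractions That Preserve Only Rewards Suffice for PAC Reinforcement Learning in Non-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Automata-based PAC algorithms for non-Markov reinforcement learning build a model that predicts every observation. We consider the much larger class of processes with an *exact state aggregation*: a map from histories to finitely many states that predicts only the rewards and its own next value. Observations are otherwise arbitrary, and may have unbounded memory. Ronca, Paludo Licks and De Giacomo left open whether automata learning can be used in this class. We show that it can, and that the role of distinguishability is played by the depth-$m$ bisimulation distance. We give a state-merging algorithm that runs in polynomial time for every fixed $m$; depth one already covers the earlier setting. A second algorithm needs a number of episodes polynomial in $m$ and logarithmic in the number of candidate aggregations, which need not be automata. Under standard assumptions on noisy parities, the exponential dependence of the running time on $m$ is unavoidable.

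## 1 Introduction

An agent in non-Markov Reinforcement Learning (RL) is not told the state of its environment, and must decide what to remember. One answer is to remember whatever is needed to predict future observations. This can be far more than is needed to act: a single irrelevant sensor with long memory makes the number of states infinite. A second answer, due to [Hutter, 2009; 2016], is to ask only that states, actions and rewards form a Markov Decision Process (MDP). Such an abstraction is an *exact state aggregation*.

[Ronca et al., 2022] follow the first answer. They combine automata learning with Markov RL and obtain Probably Approximately Correct (PAC) guarantees. They leave open whether automata techniques extend to exact state aggregations. There are two obstacles. Histories in the same state can have unrelated distributions of future observations. Histories in different states can have the same distribution of future rewards under every action sequence.

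We answer the question with four results.

1. The depth-$m$ bisimulation distance of two states is, up to a factor $2m$, their least statistical distance over all observation processes (Theorem 1).
2. If the states of an automaton are separated at depth $m$, RL takes time polynomial in $|\Sigma|^m$ and the usual parameters, where $\Sigma$ is the alphabet (Theorem 2).
3. For any finite class $\Phi$ of candidate aggregations, a number of episodes polynomial in $m$, in $\ln|\Phi|$ and in the same usual parameters suffices (Theorem 3). This algorithm is not computationally efficient.
4. Under standard assumptions, the exponent in the second result must be linear in $m$ (Theorem 4).

PAC guarantees for Regular Decision Processes [Brafman and De Giacomo, 2019] are given online in [Ronca and De Giacomo, 2021; Ronca et al., 2022] and offline in [Cipollone et al., 2023; Deb et al., 2024]. They build on state merging [Clark and Thollard, 2004; Balle et al., 2014], and all require the state to determine the distribution of observations. We keep the modular architecture of [Ronca et al., 2022] and replace its statistical core.

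For exact aggregations, [Sunehag and Hutter, 2010] prove asymptotic consistency of a selection criterion in passive prediction. The bounds of [Maillard et al., 2011] and [Lattimore et al., 2013] need neither restarts nor distinguishability. However, they are polynomial in the number of candidates, which for automata is exponential in the number of states. [Du et al., 2019; Feng et al., 2020] learn to decode latent states, assuming that the latent state determines the distribution of the observation. [Efroni et al., 2022] allow exogenous Markov noise when the latent dynamics are nearly deterministic. [Gelada et al., 2019; Zhang et al., 2021] use bisimulation to learn representations, without guarantees on exploration.

The distance we use is known [Desharnais et al., 2004; Ferns et al., 2004; Chen et al., 2012]. The classic tests for bisimilarity [Larsen and Skou, 1991] make copies of the current state, which our agent cannot do. Instead we borrow two tools from causal optimal transport: martingale duality [Backhoff et al., 2017] and estimation by empirical trees [Backhoff et al., 2022].

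Appendix A contains full proofs of all results.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\mathrm{TV}$ for total variation distance. The notation $\tilde O$ hides polylogarithmic factors, except those in $|\Phi|$.

**Non-Markov Decision Processes.** A Non-Markov Decision Process (NMDP) has a finite set $A$ of actions with $|A|\ge2$, and a countable set $X$ of *percepts*. A percept is an observation together with a reward in $[0,1]$. The elements of $\Sigma=A\times X$ are *letters*, and those of $\Sigma^*$ are *histories*. After history $h$ and action $a$, the percept is drawn from a distribution $\mathbf T(\cdot\mid h,a)$. A history is *reachable* if it has positive probability under uniformly random actions.

**Episodic RL.** The agent may restart from the empty history at any time, beginning a new *episode*. Given a horizon $H$, the value $\mathrm{val}(\pi)$ of a policy is the expected sum of its first $H$ rewards. Policies may randomise and have memory. The RL problem is to return, with probability at least $1-\delta$, a policy whose value is within $\epsilon$ of the optimum $\mathrm{val}^*$.

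Termination can be encoded by a zero-reward percept that repeats forever. If the expected remaining duration is always at most $L$, then $H=O(L\log(L/\epsilon))$ captures the total reward up to $\epsilon$.

**Signals and Chains.** We fix a known map $y:X\to Y$ into a finite set of *signals*, such that the signal determines the reward. The signal is the part of a percept that must be predicted. In the main case it is the reward alone. The *label* of a letter $(a,x)$ is $(a,y(x))\in Z=A\times Y$. A *chain* is a finite set $S$ with a distribution $P(\cdot\mid s)$ on $Z\times S$ for each $s\in S$.

**Automata.** When discussing automata we take $X$ finite. An automaton has states $S$, an initial state $s_0$, and transitions $\tau:S\times\Sigma\to S$, extended to words as usual. It *computes* the map $h\mapsto\tau(s_0,h)$.

## 3 Exact State Aggregations

**Definition 1.** A map $\alpha$ from histories to a finite set $S$ is an *exact aggregation* if there is a kernel $p$ such that, for every reachable $h$ and every action $a$,
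$$x\sim\mathbf T(\cdot\mid h,a)\quad\Longrightarrow\quad\big(y(x),\alpha(hax)\big)\sim p(\cdot\mid\alpha(h),a).$$

The kernel $p$ defines the *induced MDP*. By backward induction it has optimal value $\mathrm{val}^*$, and each of its policies keeps its value when composed with $\alpha$, cf. [Hutter, 2016]. Uniform actions turn it into the chain $P((a,y),t\mid s)=p(y,t\mid s,a)/|A|$. A state is *reachable* if it is the image of a reachable history.

Nothing is assumed about the choice among percepts with the same signal and the same next state. That choice may depend on the entire history.

**Example 1.** In state $s$ the agent sees a fair bit, and at the next step it earns reward 1 exactly when its action equals the bit. In state $s'$ it also sees a fair bit, but the next reward is a fair coin. Every observation carries further bits, produced by an arbitrary process. Comparing distributions of whole suffixes may split each state into infinitely many. Comparing distributions of actions and rewards merges $s$ and $s'$, although their values are $1$ and $1/2$.

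### 3.1 Related Classes of Decision Processes

**Markov Abstractions.** If the signal is the whole percept, exact aggregations computed by automata are the abstractions learned in [Ronca et al., 2022]. They remain exact for every coarser signal. The converse fails, as Example 1 shows.

**Block MDPs.** If the last observation determines a latent state that evolves as an MDP together with the rewards, then its decoder is an exact aggregation. This holds with or without exogenous noise.

### 3.2 Distinguishability

For states $s,s'$ of possibly different chains, let $D_0(s,s')=0$. Let $D_{j+1}(s,s')$ be the minimum, over all couplings of $P(\cdot\mid s)$ and $P(\cdot\mid s')$, of the expected cost
$$c_j\big((z,t),(z',t')\big)=\begin{cases}1&\text{if }z\ne z',\\ D_j(t,t')&\text{if }z=z'.\end{cases}$$
In Example 1 we have $D_2(s,s')=1/2$.

**Definition 2.** For $m\ge1$ and $\mu\in(0,1]$, an exact aggregation is *$(m,\mu)$-distinguishable* if $D_m(s,s')\ge\mu$ for all distinct reachable states.

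**Lemma 1.**
(a) $D_m$ is a pseudometric with values in $[0,1]$, and is nondecreasing in $m$. It bounds the TV distance between the distributions of the first $m$ labels.
(b) In an exact aggregation with $n$ states, identifying the states at $D_n$-distance zero gives an exact aggregation that is $(n,\mu)$-distinguishable for some $\mu>0$.

Thus every process with an exact aggregation has a distinguishable one, and $m,\mu$ measure its difficulty. A polynomial dependence on $1/\mu$ cannot be avoided. A combination lock has $\mu=|A|^{-H}$ and requires $\Omega(|A|^H)$ episodes [Krishnamurthy et al., 2016].

Two aggregations predict different random variables, so their likelihoods cannot be compared. The next lemma provides a substitute. Two chains that account for the same labels must between them pay at least the distance of their starting states, and a correct chain pays nothing on average.

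**Lemma 2.** Let $s_0,s_0'$ be states of two chains. There are *scores* $G,G'\in[-m,m]$, functions of a sequence $(z_i,s_i,s_i')_{i=1}^m$, with these properties.
(a) $G+G'\ge D_m(s_0,s_0')$ for every sequence.
(b) Suppose the sequence is random and, given the past, each $(z_i,s_i)$ has distribution within TV distance $\xi$ of $P(\cdot\mid s_{i-1})$. Then $|\mathbb E\,G|\le m\xi$. The same holds for $G'$ and $(z_i,s_i')$.

Fix an MDP. A *realisation* of its state $s$ is an NMDP with an exact aggregation that induces this MDP and maps the empty history to $s$.

**Theorem 1.** Let $\Delta$ be the infimum, over realisations of $s$ and $s'$ with common percepts and signal map, of the TV distance between their first $m$ letters under uniform actions. Then
$$\frac{D_m(s,s')}{2m}\le\Delta\le D_m(s,s').$$
The upper bound holds even for aggregations computed by automata.

*Proof sketch.* The score $G'$ is a statistic that separates any two realisations. Conversely, an environment can display both coordinates of an optimal coupling without revealing which one is its state. ∎

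## 4 An Approach Based on Automata Learning

In this section an unknown automaton with at most $n$ states computes an exact aggregation. We need a condition weaker than Definition 2.

**Definition 3.** The automaton is *$(m,\mu)$-separated* if every two distinct reachable states $s,s'$ have a *witness* $w\in\Sigma^*$ such that:

1. from every reachable history mapped to $s$ or $s'$, uniform actions produce the continuation $w$ with probability at least $\mu$;
2. $D_m(\tau(s,w),\tau(s',w))\ge\mu$.

Definition 2 is the case of empty witnesses. Since $|A|\ge2$, witnesses have length at most $\ell=\lfloor\log_2(1/\mu)\rfloor$. The usual assumption of state merging is a case of depth one.

**Proposition 1.** Let the signal be the whole percept. Suppose that any two distinct reachable states differ by at least $\mu_0$ in the probability of some prefix under uniform actions. Then the automaton is $(1,\mu_0/(2\log_2(1/\mu_0)))$-separated.

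### 4.1 First Module: Learning the Automaton

The hypothesis graph has *safe* nodes and *candidate* nodes. Initially it is a single candidate. When an episode reaches a candidate, the agent takes $\ell+m$ uniform actions and adds the resulting word to the candidate's *sample*. A sample is complete, and no longer changes, when it has $N$ words. Here $C=n|\Sigma|+1$, and $N$ is the least positive integer with
$$N\ge\frac{512\,\Lambda\,|\Sigma|^{m-1}}{\mu^3},\qquad \Lambda=|\Sigma|+\ln\frac{4CN|\Sigma|^{\ell+m}}{\delta}.$$

Let $N_v$ count the words of a sample that have prefix $v$. We regard the prefix tree of the sample as a chain. From $v$ it moves to $v\sigma$ with probability $N_{v\sigma}/N_v$, and it emits only the *label* of $\sigma$. Transitions from leaves are arbitrary. Thus observations determine how the tree branches, while the distance ignores their identity.

A word $w$ is *heavy* if $|w|\le\ell$ and $N_w\ge\mu N/2$. Two samples *conflict* if some word is heavy in both and its two tree nodes are at $D_m$-distance at least $\mu/2$.

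A candidate with a complete sample is merged into a safe node with which it does not conflict. If there is none, it becomes safe and gets one candidate child per letter. The algorithm halts with an arbitrary policy if this would create more than $n$ safe nodes.

**Lemma 3.** However the episodes are steered to the candidates, the following hold.

- *Soundness.* With probability at least $1-\delta/2$, at all times the safe nodes map injectively to states of the target, preserving the initial state and the edges between safe nodes.
- *Boundedness.* At most $U=CN=\tilde O(n|\Sigma|^{m+1}/\mu^3)$ words are ever collected.
- *Computational cost.* The total time is polynomial in $U$.

*Proof sketch.* The words of a sample are not identically distributed, and its tree need not converge. But each tree node has one true state, and the pairs of label and next state seen at that node are i.i.d. This suffices for convergence in $D_m$. ∎

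### 4.2 Second Module: The Markov Learner

We use any learner with the following standard property, e.g., that of [Dann et al., 2019].

**Guarantees 1.** In any MDP with states in $[n]$ and a fixed initial state, the learner chooses a Markov policy before each episode. After $K(\epsilon,\delta)$ episodes it returns a Markov policy that is $\epsilon$-optimal with probability at least $1-\delta$. Both $K$ and the running time are polynomial in $n,|A|,H,1/\epsilon,\ln(1/\delta)$.

### 4.3 Overall Approach

Let $\delta'=\delta/(4(U+1))$ and $V=\lceil(2H/\epsilon)\ln(1/\delta')\rceil$.

> **Algorithm 1.** Repeat the following *attempt*.
>
> 1. Run a fresh Markov learner for $K(\epsilon/2,\delta')$ episodes, with safe nodes as states. Then run its output $\pi$ for $V$ episodes.
> 2. As soon as one of these episodes reaches a candidate, collect a word, update the graph, and abandon the attempt.
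> 3. If no candidate was reached, return the policy that follows $\pi$ on safe nodes and acts arbitrarily after reaching a candidate.

**Theorem 2.** Suppose an NMDP has an exact aggregation computed by an $(m,\mu)$-separated automaton with at most $n$ states. Given $n,m,\mu$, Algorithm 1 solves the RL problem using
$$\tilde O\!\left(\frac{n|\Sigma|^{m+1}}{\mu^3}\Big(K(\epsilon/2,\delta')+\frac H\epsilon\Big)\right)$$
episodes. Its time is polynomial in $n,|\Sigma|^m,H,1/\mu,1/\epsilon,\ln(1/\delta)$.

*Proof sketch.* There are at most $U+1$ attempts. A completed attempt is a run in the induced MDP, and its last $V$ episodes certify that $\pi$ rarely leaves the safe nodes. ∎

No parameter in the bound describes the memory of the observation process. Hence the agent may also discard irrelevant parts of its observations, even if this gives the remaining part unbounded memory.

**Corollary 1.** Let observations be vectors of $d$ bits, and let the signal be the reward. Suppose an $(m,\mu)$-distinguishable exact aggregation is computed by an $n$-state automaton that reads only the action, the reward, and $b$ unknown bits. Then the RL problem is solvable in time polynomial in $d^b,(2^b|A||Y|)^m,n,H,1/\mu,1/\epsilon,\ln(1/\delta)$.

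## 5 Arbitrary Depth and Arbitrary Aggregations

Now let $\Phi$ be a finite class of maps from histories to $[n]$ that contains an $(m,\mu)$-distinguishable exact aggregation $\alpha$. The set of percepts may be infinite. Put
$$\rho=\mu/8,\qquad \xi=\rho/(4m),\qquad \eta=\rho/(16m^2).$$

A *model* is a pair $\theta=(\phi,P)$. Here $\phi\in\Phi$, and $P$ is a chain on $[n]$ whose probabilities are multiples of $1/\lceil n|Z|/\xi\rceil$. The set $\Theta$ of models satisfies $\ln|\Theta|\le\ln|\Phi|+\tilde O(n^2|Z|)$. The *type* of $\theta$ at $h$ is the state $\phi(h)$ of the chain $P$. Two models *disagree* at $h$ if their types are at $D_m$-distance at least $\rho$.

The agent keeps a distribution $W$ on $\Theta$, initially uniform. A *probe* at $h$ takes $m$ uniform actions from $h$. For each unordered pair of models that disagree at $h$, apply Lemma 2 to the observed labels and to the states the two models assign along the probe. Call the scores $G_{\theta,\theta'}$ for $\theta$ and $G_{\theta',\theta}$ for $\theta'$. Then update all weights simultaneously:
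$$W(\theta)\leftarrow W(\theta)\big(1+\eta\,g(\theta)\big),\qquad g(\theta)=\sum_{\theta'\text{ disagrees with }\theta}W(\theta')\big(G_{\theta',\theta}-G_{\theta,\theta'}\big).$$

**Lemma 4.** $W$ remains a distribution. There is a model $\theta^*$ whose type at every reachable $h$ is within $\rho/4$ of $\alpha(h)$, with the following property. Let $\mathrm{err}(W,h)$ be the weight of the models that disagree with $\theta^*$ at $h$. Over any fixed number of adaptively placed probes,
$$\mathbb E\sum_{\text{probes}}\mathrm{err}(W,h)\le M:=64m^2\ln|\Theta|/\rho^2 .$$

**Theorem 3.** Given $\Phi,m,\mu$, the RL problem is solvable using
$$\tilde O\!\left(\frac{Hm^2}{\mu^2}\big(\ln|\Phi|+n^2|A||Y|\big)\Big(K_0+\frac H\epsilon\Big)+\frac{H^2}{\epsilon^2}\right)$$
episodes of length at most $H+m$, where $K_0=K(\epsilon/32,\epsilon/(32H))$.

*Proof sketch.* At each step the agent draws a model from $W$ and uses its type to name the state. Random probes bound the expected total number of wrong names. Hence most of a sequence of runs of the Markov learner see none. ∎

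For automata, let $\Phi$ consist of the maps computed by $n$-state automata, each followed by a map $[n]\to[n]$. Then $\ln|\Phi|\le n(|\Sigma|+1)\ln n$. By Lemma 1(b), Theorem 3 covers *every* exact aggregation computed by such an automaton. One takes $m=n$, and $\mu$ equal to the least nonzero $D_n$-distance between states.

## 6 Computational Limits

In the problem $\mathrm{XOR}(k,q)$ there are secret random functions $\chi_1,\dots,\chi_k:[q]\to\{\pm1\}$. An example is a uniform tuple $(i_1,\dots,i_k)$ with the answer $\prod_j\chi_j(i_j)$, flipped with probability $1/4$. An algorithm *solves* the problem if, with probability $2/3$, it outputs a predictor that gets the answer of a fresh example right with probability at least $1/2+1/24$. Running times include the time to execute the predictor or policy.

We use two standard assumptions.

- **Noisy parity.** $\mathrm{XOR}(k,2)$ cannot be solved in time polynomial in $k$ [Blum et al., 1993].
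- **Sparse noisy parity.** For some $\gamma>0$ and every large fixed $k$, $\mathrm{XOR}(k,q)$ cannot be solved in time $O(q^{\gamma k})$. See [Feldman et al., 2018] for evidence.

The classic reduction from parities [Kearns et al., 1994] does not apply directly, because it creates distinct states at distance zero. A small asymmetric perturbation separates them.

**Theorem 4.** For all $k\ge1$ and $q\ge2$ there is a family of NMDPs with two actions, $q$ observations, binary rewards as signals, and $H=k+1$, such that:

1. each has a $(k+1,1/(9qk))$-distinguishable exact aggregation computed by an automaton with at most $(k+2)^2$ states;
2. solving RL on the family in time $t$, with $\epsilon=1/24$ and $\delta=1/3$, solves $\mathrm{XOR}(k,q)$ in time $t\cdot\mathrm{poly}(k,q)$.

Under the first assumption, the polynomial number of episodes in Theorem 3 cannot be matched by polynomial time. Under the second, Theorem 2 cannot be improved to time $f(m)\,|\Sigma|^{o(m)}\,\mathrm{poly}(n,H,1/\mu)$ for any function $f$.

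## 7 Conclusion and Future Work

Automata learning yields PAC guarantees without a model of the observations. It is enough to compare prefix trees by optimal transport. The depth of the comparison has a polynomial cost in episodes and, under standard assumptions, an exponential cost in time.

Our bounds on time match only up to a constant factor in the exponent, and only in the worst case. It remains to determine the exponent for each given induced MDP. A second direction is to implement the update of Section 5 with an optimisation oracle for $\Phi$.

## A Proofs

### Proof of Lemma 1

(a) If $D_j$ is a pseudometric bounded by 1, then so is $c_j$, and hence so is the transport distance with cost $c_j$. Monotonicity follows by induction from $D_0\le D_1$.

Run two chains jointly, using at step $i$ a coupling that is optimal for $D_{m-i+1}$ at the current pair of states. The probability that the labels ever differ satisfies the recursion that defines $D_m$. So it equals $D_m$, which gives the TV bound.

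(b) Write $s\sim_j s'$ if $D_j(s,s')=0$. Then $s\sim_{j+1}s'$ holds exactly when the two kernels agree on all sets $\{z\}\times Q$ with $Q$ a class of $\sim_j$. Each relation refines the previous one and is determined by it, so ${\sim_n}={\sim_{n+1}}$. Hence the kernel is well defined on the classes of $\sim_n$, and the coarser aggregation is exact.

By induction on $j$, each state is at $D_j$-distance zero from its class in the quotient chain. Distinct classes are therefore at positive $D_n$-distance. ∎

### Proof of Lemma 2

By Kantorovich–Rubinstein duality, for each $i$ and each pair $(s_{i-1},s'_{i-1})$ there is a function $f_i$ of a label and a state that is 1-Lipschitz for $c_{m-i}$ and satisfies
$$\mathbb E_{P(\cdot\mid s_{i-1})}f_i-\mathbb E_{P(\cdot\mid s'_{i-1})}f_i=D_{m-i+1}(s_{i-1},s'_{i-1}).$$
Since $c_{m-i}\le1$, we may shift $f_i$ to take values in $[0,1]$. Define
$$G=\sum_{i=1}^m\big(\mathbb E_{P(\cdot\mid s_{i-1})}f_i-f_i(z_i,s_i)\big),\qquad G'=\sum_{i=1}^m\big(f_i(z_i,s'_i)-\mathbb E_{P(\cdot\mid s'_{i-1})}f_i\big).$$
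The Lipschitz property gives $f_i(z_i,s_i)-f_i(z_i,s_i')\le D_{m-i}(s_i,s_i')$. Hence
$$G+G'\ge\sum_{i=1}^m\big(D_{m-i+1}(s_{i-1},s'_{i-1})-D_{m-i}(s_i,s_i')\big)=D_m(s_0,s_0').$$
For (b), the function $f_i$ is determined by the past. So each summand has conditional mean at most $\xi$ in absolute value. ∎

### Proof of Theorem 1

*Lower bound.* Apply both aggregations to the prefixes of a word in $\Sigma^m$. This makes $G,G'$ functions of the word. Let $\mathbb E_1,\mathbb E_2$ denote expectation in the two realisations. Lemma 2 with $\xi=0$ gives $\mathbb E_1G=\mathbb E_2G'=0$. Therefore
$$D_m(s,s')\le\mathbb E_1G'-\mathbb E_2G'\le2m\cdot\mathrm{TV}.$$

*Upper bound.* An optimal coupling can be chosen to pair equal actions. Indeed, mass paired across actions has the maximal cost 1. Both kernels give each action mass $1/|A|$, so this mass can be paired again within actions.

Take percepts in $S\times S\times Y$, with the last coordinate as the signal. Both environments keep a pair $(t,t')$, initially $(s,s')$ and afterwards read from the last percept. At step $i\le m$, on action $a$, they draw $((y,u),(y',u'))$ from such an optimal coupling for $D_{m-i+1}(t,t')$, conditioned on $a$. After step $m$ they use the product of $p(\cdot\mid t,a)$ and $p(\cdot\mid t',a)$.

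The first environment emits $(u,u',y)$ and has state $u$. The second emits $(u,u',y')$ and has state $u'$. Both aggregations are exact and computed by automata. With shared draws, the first $m$ letters differ only if $y\neq y'$ at some step. As in Lemma 1(a), this has probability $D_m(s,s')$. ∎

### Proof of Proposition 1

Let the word $u$ have probability at least $\mu_0$ greater from $s$ than from $s'$. Every prefix of $u$ has probability at least $\mu_0$ from $s$, so $1\le|u|\le\log_2(1/\mu_0)$.

Let $j$ be the least length at which the two prefix probabilities differ by at least $\mu_0/2$. Shorter prefixes have probability at least $\mu_0/2$ from both states.

Two products of numbers in $[0,1]$ differ by at most the sum of the absolute differences of their factors. So after some prefix $w$ with $|w|<j$, the probabilities of the next letter differ by at least $\mu_0/(2j)$. Labels are letters here, so $D_1(\tau(s,w),\tau(s',w))\ge\mu_0/(2j)$. ∎

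### Proof of Lemma 3

At most $C$ candidates are created, which gives boundedness.

Distances between tree nodes are computed bottom-up, with one transport problem for each pair of nodes and each depth. All denominators divide the product of the counts in the two trees, so bit lengths are polynomial. This gives the cost.

For soundness, consider the execution up to the first wrong merge or promotion. Until then, all histories that reach a given candidate have the same state $s$, fixed when the candidate is created.

*Concentration.* Fix a candidate and a word $v$ with $|v|<\ell+m$. Whenever the word being collected equals $v$ so far, the true state is $\tau(s,v)$. By exactness, the next label and state then have distribution $P(\cdot\mid\tau(s,v))$ given the entire past. These pairs therefore form an initial segment of an i.i.d. sequence with at most $|\Sigma|$ possible values.

By Hoeffding's inequality and a union bound over sets of values, the empirical distribution of its first $i$ terms has TV error above $\sqrt{\Lambda/i}$ with probability at most $2^{|\Sigma|}e^{-2\Lambda}$. There are at most $CN|\Sigma|^{\ell+m}$ choices of candidate, $v$ and $i$. So with probability at least $1-\delta/4$ no such error occurs.

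Fix one witness for each pair of states. A witness involving $s$ is a prefix of each collected word with conditional probability at least $\mu$. By Chernoff's bound, the probability that the sample is completed and the witness is not heavy is at most $e^{-\mu N/8}\le e^{-64\Lambda}$. There are at most $Cn$ such events, of total probability at most $\delta/4$.

Assume that none of these failures occurs.

*Estimation.* In a complete sample, let $e_j(v)$ be the $D_j$-distance between the tree node $v$ and the true state $\tau(s,v)$. Let $\hat P_v$ be the empirical distribution of label and true next state at $v$. Couple the tree kernel with $\hat P_v$ by pairing each child $v\sigma$ with $\tau(s,v\sigma)$. Costs are at most 1, so the triangle inequality for transport distances gives
$$e_j(v)\le\sqrt{\Lambda/N_v}+\sum_\sigma\frac{N_{v\sigma}}{N_v}\,e_{j-1}(v\sigma).$$
For a heavy word $w$, unroll this recursion and apply Cauchy–Schwarz at each level:
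$$e_m(w)\le\sum_{j=0}^{m-1}\ \sum_{v\in w\Sigma^j}\frac{\sqrt{\Lambda N_v}}{N_w}\le\sum_{j=0}^{m-1}\sqrt{\frac{\Lambda|\Sigma|^j}{N_w}}<4\sqrt{\frac{\Lambda|\Sigma|^{m-1}}{N_w}}\le\frac\mu4 .$$

*Decisions.* If two samples have the same state, the two nodes of any common heavy word are at distance below $\mu/2$. So the samples do not conflict. If their states differ, the witness is heavy in both, and its nodes are at distance above $\mu/2$. So they conflict. Hence there is no first wrong decision. ∎

### Proof of Theorem 2

Each abandoned attempt collects a word, so there are at most $U+1$ attempts. This gives the bounds on episodes and time.

Condition on the past at the start of an attempt whose graph is sound. The graph does not change until the attempt ends. Extend the numbering of the safe nodes to an injective numbering of all states. Until a candidate is reached, the learner interacts with the induced MDP under this numbering. Thus the probability that it finishes and returns a policy $\pi$ that is not $(\epsilon/2)$-optimal is at most $\delta'$.

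If $\pi$ reaches a candidate with probability above $\epsilon/(2H)$, it passes the last $V$ episodes with probability at most $(1-\epsilon/(2H))^V\le\delta'$. Otherwise, acting arbitrarily after a candidate loses at most $\epsilon/2$.

Together with Lemma 3, the failure probability is at most $\delta/2+2(U+1)\delta'=\delta$. ∎

### Proof of Corollary 1

Hide all bits except the right $b$. The dynamics after a projected history are a mixture of the dynamics after reachable full histories, all with the same automaton state. So the automaton is exact for the projected process, and induces the same MDP.

Run Algorithm 1 with accuracy $\epsilon/2$ and failure probability $\delta/2$ on each set of $b$ bits. Its time bound holds for wrong sets too. Estimate the values of all returned policies to within $\epsilon/4$, with total failure probability $\delta/2$, and keep the best. ∎

### Proof of Lemma 4

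The summands of $g$ are antisymmetric in the two models, so $\sum_\theta W(\theta)g(\theta)=0$. Also $|\eta g|\le2m\eta\le1/2$. Hence $W$ remains a positive distribution.

Let $\theta^*$ consist of $\alpha$ and a rounding of its chain that changes each row by at most $\xi$ in TV. By maximal coupling and induction, each state is within $D_j$-distance $j\xi$ of its rounded copy. For $j=m$ this is $\rho/4$.

Condition on the past at the start of a probe, and write $\mathrm{err}=\mathrm{err}(W,h)$. If $\theta'$ disagrees with $\theta^*$, then Lemma 2 gives
$$\mathbb E\big[G_{\theta',\theta^*}-G_{\theta^*,\theta'}\big]\ge\rho-2\,\mathbb E\,G_{\theta^*,\theta'}\ge\rho-2m\xi=\rho/2 .$$
Thus $\mathbb E\,g(\theta^*)\ge\mathrm{err}\cdot\rho/2$. Moreover $g(\theta^*)^2\le4m^2\,\mathrm{err}$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the expected increase of $\ln W(\theta^*)$ is at least
$$\mathrm{err}\cdot\Big(\frac{\eta\rho}2-4m^2\eta^2\Big)=\mathrm{err}\cdot\frac{\rho^2}{64m^2}.$$
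The quantity $\ln W(\theta^*)$ starts at $-\ln|\Theta|$ and never exceeds 0. Summing over the probes gives the claim. ∎

### Proof of Theorem 3

*Naming.* The agent keeps a list of types with distinct names in $[n]$. A *call* at $h$ draws a fresh $\theta\sim W$ and takes its type at $h$. It returns the name of the first listed type at distance below $\mu/2$ from this one. If there is none, it adds the type under a uniformly random unused name and returns that name. If no name is unused, it returns 1.

The call is *bad* if $\theta$ disagrees with $\theta^*$ at $h$, which has probability $\mathrm{err}(W,h)$. Otherwise its type is within $5\rho/4<\mu/4$ of $\alpha(h)$. Two types from good calls are thus at distance below $\mu/2$ exactly when their true states coincide. So, starting from an empty list and until a bad call, the names reveal $\alpha(h)$ under a uniformly random injection into $[n]$.

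*Algorithm.* Perform $J=\lceil8(H+1)M\rceil$ runs, keeping $W$ throughout. A run starts with an empty list and a fresh Markov learner. It has $K_0$ *learning* episodes, followed by $I=\lceil2H/\epsilon\rceil$ *test* episodes that follow the returned policy. States are supplied by calls at times $0,\dots,H$. List entries made in a test episode are erased when it ends.

Each of these episodes has a *twin*. The twin starts from the same $W$, list and Markov policy, and uses independent randomness. It stops at a uniform time in $\{0,\dots,H\}$ and probes there. Its only effect is the update of $W$, which is applied after both episodes.

Finally, choose a run and one of its test episodes uniformly at random. Output the policy $\hat\pi$ used in that episode, including its $W$ and its starting list.

*Analysis.* Given the past, an episode and its twin have the same distribution of histories up to the probe. By Lemma 4, the expected number of bad calls outside the twins is at most $(H+1)M\le J/8$.

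Let $E$ be the event that the learning episodes of the chosen run have no bad call. Then $\Pr(E)\ge7/8$. The chosen test episode has a bad call with probability at most $1/(8I)\le\epsilon/(16H)$.

Couple the chosen learning episodes and test episode with an ideal execution, in which the learner sees the true states under a random injection. By exactness, the two can be made to coincide until the first bad call. The ideal policy has a nonnegative loss relative to $\mathrm{val}^*$. By Guarantees 1 its expected loss is at most $\epsilon/32+H\cdot\epsilon/(32H)=\epsilon/16$. The event $E$ is determined before the test episode, so
$$\mathbb E\big[(\mathrm{val}^*-\mathrm{val}(\hat\pi))\,\mathbf 1_E\big]\le\frac\epsilon{16}+H\cdot\frac{\epsilon}{16H}=\frac\epsilon8 .$$
By Markov's inequality, $\hat\pi$ is $(\epsilon/2)$-optimal with probability at least $7/8-1/4>1/2$.

This uses $2J(K_0+I)$ episodes. Repeat it independently $\lceil\log_2(2/\delta)\rceil$ times. Estimate the value of each output to within $\epsilon/4$, with total failure probability $\delta/2$, using $\tilde O(H^2/\epsilon^2)$ further episodes. Return the best one. ∎

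### Proof of Theorem 4

*The process.* Fix the secrets. Each episode is generated from one example. At step $j\le k$ the reward is 0 and the observation $o_j$ is $i_j$, with one exception: if $i_j=1$, then with probability $1/k$ the observation is a uniform element of $[q]$ instead. At step $k+1$ the action $a\in\{\pm1\}$ earns reward 1 if it equals the answer, and 0 otherwise. All later rewards are 0, and all observations after step $k$ are 1.

Let $\kappa=(qk-1)/(qk+1)$. If $o_j=1$, then $i_j=1$. Otherwise, given $o_j$, the index $i_j$ equals 1 with probability $1/(qk+1)$, and equals $o_j$ with the remaining probability. Therefore
$$\mathbb E[\chi_j(i_j)\mid o_j]=\begin{cases}\chi_j(1)&\text{if }\chi_j(o_j)=\chi_j(1),\\-\kappa\,\chi_j(1)&\text{otherwise.}\end{cases}$$
Let $c$ count the positions of the second kind. By independence, given all observations the answer has mean
$$\beta_c=\tfrac12(-\kappa)^c\prod_j\chi_j(1).$$

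Take as states the pairs $(j,c)$ of step and current count, with $0\le c\le j\le k$, together with a sink. They form an exact aggregation computed by an automaton with at most $(k+2)^2$ states. Also
$$\kappa^k\ge\Big(\frac{2k-1}{2k+1}\Big)^k\ge\frac13,$$
because $k\ln\frac{2k+1}{2k-1}=2k\operatorname{artanh}\frac1{2k}$ decreases in $k$.

*Distinguishability.* From $(j,c)$, uniform actions give reward 1 at step $k-j+1$ with probability $1/2$. From a state with a different $j$, or from the sink, this event has probability 0. By Lemma 1(a) such states are at $D_{k+1}$-distance at least $1/2$.

For states with equal $j$, let $u(j,c)$ be half the expectation of $|\beta_{\tilde c}|$, where $\tilde c$ is the final count reached from $(j,c)$. We claim that
$$D_{k+1-j}\big((j,c),(j,c')\big)\ge|u(j,c)-u(j,c')|.$$
For $j=k$ the left side is $|\beta_c-\beta_{c'}|/2$, so the claim holds. For $j<k$, by induction the cost of any pair of outcomes is at least the absolute difference of their values of $u$. Since $u(j,c)$ is the mean of $u$ at the next state, the claim follows for every coupling.

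The future increments of the count do not depend on $c$, and they sum to at most $k-j$. Thus for $c<c'\le j$,
$$u(j,c)-u(j,c')\ge\tfrac14\kappa^k(1-\kappa)\ge\frac1{6(qk+1)}\ge\frac1{9qk}.$$
Monotonicity in the depth gives item 1.

*Reduction.* The optimal value is $\mathbb E(1+|\beta_c|)/2\ge1/2+1/12$. So a $(1/24)$-optimal policy names the answer with probability at least $1/2+1/24$. Episodes are simulated from examples without knowledge of the secrets. To predict on a fresh tuple, perturb it as above, feed the observations to the policy, and output its action at step $k+1$. ∎
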